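\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\CC}{\textsf{Congested Clique}}
\newcommand{\LOCAL}{\textsf{LOCAL}}
\newcommand{\HYBRID}{\textsf{HYBRID}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Rel}{Rel}
\DeclareMathOperator{\near}{near}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{When MIS and Maximal Matching Stay Hard:\\ A Lower Bound for Combining Global Sparsification\\ with Local Simulation}
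\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fastest known \CC{} algorithms for maximal independent set (MIS) and maximal matching (MM) combine two tools: collecting a sparse summary of the graph, and simulating a \LOCAL{} algorithm. Lower bounds were known for each tool separately. We prove one for their combination.

Give every vertex its entire $(\log n)^{1/2-\varepsilon}$-hop neighborhood, for any fixed $\varepsilon>0$. In each round, let the vertices simultaneously write $n\polylog n$ arbitrary bits in total on a shared board. We show that MIS, MM and constant-approximate matching still need $\Omega(\log\log n)$ rounds. This is part of a tradeoff between rounds and bandwidth, which has the following consequences for MIS and MM.
\begin{itemize}
\item \CC{} algorithms built from near-linear broadcasts, low-rate input-oblivious sampling, \LOCAL{} simulation on subgraphs by opportunistic routing, and graph exponentiation need $\Omega(\log\log n)$ steps. This holds already at maximum degree $2^{(\log n)^{2/3+\delta}}$, for fixed $0<\delta<1/3$.
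\item On graphs with average degree $d$ and independence number at most $n/d^{\mu}$, where $(\log n)^{-1/3}\le\mu\le1/2$, such algorithms need $\Omega(\log(1/\mu))-O(1)$ steps. This matches the known upper bound.
\item Every algorithm in the \HYBRID{} model needs $\Omega(\log\log n)$ rounds.
\end{itemize}
The results are unconditional. They do not give a lower bound for the unrestricted \CC.
\end{abstract}

\section{Introduction}

In the \CC, each vertex of an $n$-vertex graph is a machine, and any two machines can exchange $O(\log n)$ bits per round. A maximal independent set (MIS) and a maximal matching (MM) can be computed in $O(\log\log\Delta)$ rounds, where $\Delta$ bounds the degree \cite{GGKMR,Kon,BHH}. Whether a constant number of rounds suffices is open.

Censor-Hillel, Even, Flin and Halld\'orsson \cite{CEFH} identified large families where it does. Their algorithms take $O(1)$ rounds if the average degree $d(G)$ or the neighborhood independence $\beta(G)$ is $2^{O(\sqrt{\log n})}$. They take $O(1+\log(1/\mu))$ rounds if the independence number satisfies $\alpha(G)\le n/d(G)^\mu$. Like their predecessors, these algorithms use a global tool, which collects a sparse subgraph and solves it centrally, and a local tool, which simulates many \LOCAL{} rounds at once. The same paper gives graphs on which particular sample-and-greedy procedures need $\Omega(\log\log n)$ iterations. This leaves open whether a cleverer use of the same tools does better.

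A superconstant lower bound for the unrestricted model would imply new circuit lower bounds \cite{DKO}. Each tool alone, however, has known limits. On the global side, $\Omega(\log\log n)$ rounds or passes are needed for MIS and MM in the broadcast clique \cite{AKZ}, for MIS in semi-streaming \cite{AKNS}, and for approximate matching in dynamic semi-streaming \cite{ABKNS}. In \LOCAL, approximate matching needs $\Omega(\sqrt{\log n/\log\log n})$ rounds \cite{KMW}, MM needs $\Omega(\sqrt{\log n})$ \cite{KS25}, and MIS needs $\Omega(\log n/\log\log n)$ \cite{KS26}.

Neither kind of bound applies to the combination. The hard graphs of \cite{KS26} have $\beta(G)=O(\log n)$, so \cite{CEFH} solves them in $O(1)$ rounds. The communication bounds use that few players know any given edge, and this fails once vertices have explored their neighborhoods. We therefore study the following question.
\begin{quote}
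\emph{Can local exploration reduce the number of global rounds to $o(\log\log n)$?}
\end{quote}

\paragraph{Our Results.}
In a \emph{$(t,r,B)$-protocol}, each vertex starts out knowing its $t$-hop neighborhood. In each of $r$ rounds, the vertices simultaneously write arbitrary messages of total length $nB$ on a shared board. One vertex may use the whole budget. In round $i$ the board also receives, for free, the edges in an input-oblivious sample of rate at most $\Delta^{-\theta^i}$, where $\theta\in(0,1)$ is a constant. Definition~\ref{def:protocol} gives the details.

\begin{theorem}\label{thm:main}
Fix $\varepsilon\in(0,1/2)$ and $\theta\in(0,1)$. There is $c_0>0$ such that the following holds for all sufficiently large $\Delta$, all $n>\Delta$ and all $B\ge2$. Consider a randomized $(t,r,B)$-protocol for $n$-vertex graphs of maximum degree at most $\Delta$, where
\[
t\le(\log\Delta)^{1/2-\varepsilon}\qquad\text{and}\qquad r+2\le c_0\log\frac{\log\Delta}{\log B}.
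\]
\begin{enumerate}
\item[(a)] On some such graph, it outputs an MIS with probability $o(1)$.
\item[(b)] On some such bipartite graph, it outputs a matching within a factor $2^{(\log\Delta)^{c_0}}$ of maximum with probability $o(1)$. In particular, it outputs a maximal matching with probability $o(1)$.
\end{enumerate}
Here $o(1)$ refers to $\Delta\to\infty$.
\end{theorem}

For $t\ge1$ and $\log^5n\le B\le\Delta$, both problems have protocols with $O(1+\log(\log\Delta/\log B))$ rounds (Proposition~\ref{prop:upper}). So increasing the radius from $1$ to $(\log\Delta)^{1/2-\varepsilon}$ does not change the order of the round complexity.

Call a \CC{} algorithm \emph{standard} if it interleaves, in any fixed order, four kinds of steps: broadcasts of $n\polylog n$ bits, oblivious samples as above, \LOCAL{} simulation on subgraphs at the radius that opportunistic routing allows, and graph exponentiation (Definition~\ref{def:standard}).

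\begin{tcolorbox}
For fixed $0<\delta<1/3$, standard algorithms for MIS or MM need $\Omega(\log\log n)$ steps on graphs of maximum degree at most $2^{(\log n)^{2/3+\delta}}$.
\end{tcolorbox}
\noindent These graphs obey the same bound on $d(G)$ and $\beta(G)$. For the third parameter of \cite{CEFH}, we match their upper bound.
\begin{tcolorbox}
For $(\log n)^{-1/3}\le\mu\le1/2$, standard algorithms for MIS or MM need $\Omega(\log(1/\mu))-O(1)$ steps on graphs with $\alpha(G)\le n/d(G)^\mu$.
\end{tcolorbox}
\noindent In \HYBRID{} \cite{AHKSS}, each round offers unlimited communication along edges and $\polylog n$ bits of global communication per vertex. Here we need no restriction on the algorithm.
\begin{tcolorbox}
MIS, MM and constant-approximate matching need $\Omega(\log\log n)$ rounds in \HYBRID.
\end{tcolorbox}

\paragraph{What Remains Open.}
We do not treat arbitrary \CC{} routing. For example, sending every component of a high-degree subgraph to its own leader is not a standard step. Degree bounds $2^{(\log n)^a}$ with $1/2<a\le2/3$ are open even for standard algorithms. Raising the exponent $1/2$ in Theorem~\ref{thm:main}(b) would improve the best \LOCAL{} lower bound for MM, which is listed as an open problem in \cite{KS26}.

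\subsection{Technical Overview}

\paragraph{Overlapping views.}
The hard graphs are hierarchical. An instance has many \emph{slots}, each holding an independent smaller instance, and a hidden pointer makes a few slots \emph{relevant}. Any solution must solve most relevant sub-instances. We show that each round uncovers at most one level of pointers.

Round elimination usually lets each player privately sample the parts of its input that lie outside one embedded sub-instance. With heavily overlapping inputs this is not available. We instead fix \emph{all} data except that of the sub-instances in one small region. The posterior of those sub-instances can then be computed from the earlier rounds and the views near the region. Hence the sub-instances about which the board has learned something form a short list that is computed \emph{locally}. By induction, the pointer is still hidden from these views, so the list misses almost all relevant slots.

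The price is a factor equal to the number of regions that one player sees. We therefore need pointers that force the output, stay hidden at radius $2t$, and have far more possible values than a player has nearby regions.

\paragraph{MIS.}
Slots sit at the vertices of a public high-girth graph. Random edge labels ensure that an independent set can rarely use vertices outside the relevant slots. The labels depend on hidden vertex types, through matrices chosen so that the labels on any tree of small diameter are exactly independent of the pointer.

\paragraph{MM.}
Slots are moves on a high-dimensional torus, and the pointer shifts the seam along which the torus is cut. A small vertex set then covers all moves except one. A typical vertex is near the seam in few coordinates, so it sees only a small part of the pointer.

\subsection{Related Work}

\paragraph{Communication Lower Bounds.}
Recursive packing of sub-instances follows \cite{ANRW,AKZ} and especially the hierarchical embeddings of \cite{AKNS,ABKNS}. The streaming bounds allow sequential interaction within a pass, and \cite{AKNS} has sharp exponents, so they are incomparable with ours. Fixing everything outside one block goes back to Nechiporuk \cite{Nec}. Viola and Wigderson \cite{VW} analyze pointer jumping on trees with overlapping inputs in the one-way number-on-forehead model.

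\paragraph{Graph Constructions.}
Our use of strict convexity comes from Behrend \cite{Beh} and from constructions of Ruzsa--Szemer\'edi graphs \cite{RS,FLNRRS,AMS}. Vertex classes with geometrically growing degrees are the idea of \cite{KMW}. For MIS, \cite{BGKO} adds edges inside the classes to limit independent sets. Random graphs with hidden classes are used in \cite{BRR}.

\paragraph{Hybrid Models.}
Fraigniaud et al.\ \cite{FMPRRT} study combinations of \LOCAL{} and broadcast rounds, mainly with two rounds. They observe that \LOCAL{} rounds can be moved to the front, an argument we reuse in Lemma~\ref{lem:simulate}. We know of no earlier superconstant lower bound for MIS or MM in their model or in \HYBRID.

\paragraph{Organisation of the Paper.}
Section~\ref{sec:prelim} defines the model and fixes parameters. Section~\ref{sec:cons} derives the boxed results from Theorem~\ref{thm:main}. Section~\ref{sec:game} gives the information-theoretic argument, and Section~\ref{sec:hard} constructs the graphs and proves the theorem.

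\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Logarithms are binary, and $\Ent$ denotes entropy. The \emph{$t$-view} of a vertex $v$ is the set of edges with an endpoint at distance at most $t$ from $v$. We write $\square$ for the Cartesian product of graphs. For $c\in\Z^m$ and $z\in\Z^{2m}$, put
\[
\hat c=(c_1,c_1^2,\dots,c_m,c_m^2),\qquad \varphi_c(z)=\sum_{i=1}^m(z_{2i}-2c_iz_{2i-1}).
\]
The map $\varphi_c$ is linear, and for all $c,c'\in\Z^m$,
\begin{equation}\label{eq:parabola}
\varphi_c(\hat c'-\hat c)=\|c'-c\|_2^2 .
\end{equation}

\begin{definition}\label{def:protocol}
Fix $\theta\in(0,1)$. A \emph{$(t,r,B)$-protocol} runs on graphs with vertex set $[n]$ and maximum degree at most $\Delta$. Each vertex knows $n$, $\Delta$, its name, its $t$-view, and a shared random string $R$ independent of the graph. In round $i=1,\dots,r$, two things are appended to a public board.
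\begin{enumerate}
\item One message per vertex, computed from its initial knowledge and the board after round $i-1$. On every input, the expected total length of these messages is at most $nB$ bits.
\item The edges of the graph that lie in a set $\Sigma_i$ of vertex pairs. This set is determined by $R$ and contains each fixed pair with probability at most $\Delta^{-\theta^i}$.
\end{enumerate}
At the end, each vertex computes its output from its initial knowledge and the board. The output is a membership bit for MIS, and a partner or no partner for matching.
\end{definition}

Private coins can be included in $R$. The sets $\Sigma_i$ may be empty, and their pairs may be correlated. For instance, $\Sigma_i$ may consist of the pairs inside the parts of a random vertex partition.

\subsection{Parameters}\label{sec:params}
Sections~\ref{sec:game} and~\ref{sec:hard} assume the hypotheses of Theorem~\ref{thm:main} and use
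\[
L=\log\Delta,\quad \lambda=L^{\varepsilon/8},\quad Q=\max\Big\{\frac{1500}{\varepsilon},\frac1\theta\Big\},\quad c_0=\frac{\varepsilon}{8\log Q},\quad k=r+1,\quad x_j=\frac{L}{Q^j}.
\]
In those sections $t$ denotes $\lfloor L^{1/2-\varepsilon}\rfloor+1$, which exceeds the radius of the given protocol. The bound on $r$ gives $Q^{k+1}\le(L/\log B)^{\varepsilon/8}\le\min\{L/\log B,\lambda\}$. Consequently,
\begin{equation}\label{eq:params}
x_{k+1}\ge\max\{\log B,\,L/\lambda\},\qquad k\le\log\lambda,\qquad t^2\le4L/\lambda^{16},\qquad L\ge\lambda^{16}.
\end{equation}
All estimates are for sufficiently large $L$. In particular, $\lambda$ exceeds any fixed power of $\log L$.

\section{From Distributed Algorithms to Protocols}\label{sec:cons}

This section derives the boxed results from Theorem~\ref{thm:main}.

\begin{definition}\label{def:standard}
A \emph{standard algorithm} for graphs of maximum degree at most $\Delta$ is a fixed sequence of steps, with arbitrary local computation between them. Step $i$ is one of the following.
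\begin{description}
\item[Broadcast.] The vertices make $n\polylog n$ bits in total known to everyone.
\item[Sample.] The edges in a set $\Sigma_i$ as in Definition~\ref{def:protocol} become known to everyone.
\item[Simulate.] The vertices choose a subgraph $H$, each knowing its incident edges, and vertex labels of $\poly(\Delta(H),\log n)$ bits. Each vertex learns its labeled $\rho$-hop neighborhood in $H$, for a radius $\rho$ with $\Delta(H)^\rho\le n^{O(1)}$.
\item[Exponentiate.] Each vertex learns the entire memory of all vertices within $2^i$ hops in $G$.
\end{description}
\end{definition}

Broadcast steps cover gathering $O(n)$ edges at a leader and returning its answer. Simulate steps cover opportunistic routing \cite{CZ} as used in \cite{CEFH}. Thus the MIS algorithms of \cite{Gha17,GGKMR,Kon,CEFH} are standard. Sample steps cover the vertex partitioning of \cite{BHH} when its rates follow the worst-case degree schedule. Samples whose rates depend on the graph, such as those for the degree classes in the matching algorithm of \cite{CEFH}, are covered only if they fit in a Broadcast step.

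\begin{lemma}\label{lem:simulate}
A standard algorithm with $i\le\frac13\log\log n$ steps is simulated by a $(t,2i,B)$-protocol with $t=O(\log^{1/3}n\cdot\log\log n)$ and $\log B=O(\log^{2/3}n)$.
\end{lemma}
\begin{proof}
We spend two rounds per step. We maintain that after step $j$, the memory of each vertex is a function of $R$, the board and its $t_j$-view, where $t_j=t_{j-1}+O(\log^{1/3}n)$.

Broadcast and Sample steps use the board. If a step only passes information between vertices at distance $O(\log^{1/3}n)$, each vertex recomputes the senders' memories from its larger view. This handles Exponentiate steps.

For a Simulate step, the vertices first write their degrees in $H$. If $\Delta(H)\le2^{\log^{2/3}n}$, they then write all of $H$ and its labels. Otherwise $\rho=O(\log^{1/3}n)$, and the larger view suffices.
\end{proof}

\begin{corollary}
Consider standard algorithms that solve MIS or MM with constant probability.
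\begin{enumerate}
\item[(a)] Fix $0<\delta<1/3$ and let $2^{(\log n)^{2/3+\delta}}\le\Delta<n$. On graphs of maximum degree at most $\Delta$, they need $\Omega(\log\log n)$ steps.
\item[(b)] Let $(\log n)^{-1/3}\le\mu\le1/2$ and $\Delta=n-1$. On graphs with $\alpha(G)\le n/d(G)^\mu$, they need $\Omega(\log(1/\mu))-O(1)$ steps.
\end{enumerate}
\end{corollary}
\begin{proof}
We may assume that the number $i$ of steps is at most $\frac13\log\log n$, and apply Lemma~\ref{lem:simulate}.

For (a), we have $(\frac23+\delta)(\frac12-\frac\delta2)>\frac13$, so Theorem~\ref{thm:main} applies with $\varepsilon=\delta/2$. Since $\log\Delta/\log B=\Omega(\log^\delta n)$, it gives $i=\Omega(\log\log n)$.

For (b), take any graph on $n'=\lfloor n^{1-\mu}\rfloor-1$ vertices and add a disjoint clique on $n-n'$ vertices. The result has $\alpha(G)\le n^{1-\mu}\le n/d(G)^\mu$. Everyone can compute the messages of the clique. We obtain a protocol for all $n'$-vertex graphs with bandwidth $B'=Bn/n'=2^{O(\mu\log n)}$, and its samples remain admissible. Apply Theorem~\ref{thm:main} with degree bound $n'-1$ and $\varepsilon=1/10$.
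\end{proof}

\begin{corollary}
In \HYBRID, computing an MIS, an MM or a constant-approximate matching with constant probability takes $\Omega(\log\log n)$ rounds.
\end{corollary}
\begin{proof}
Write every global message, with its addressee, on the board. As in Lemma~\ref{lem:simulate}, an $r$-round algorithm becomes an $(r,r,\polylog n)$-protocol. Apply Theorem~\ref{thm:main} with $\Delta=n-1$.
\end{proof}

The matching upper bound follows from known degree reduction.

\begin{proposition}\label{prop:upper}
For $\log^5n\le B\le\Delta$, MIS and MM have $(1,r,B)$-protocols that succeed with high probability and have $r=O(1+\log(\log\Delta/\log B))$.
\end{proposition}
\begin{proof}
Greedy MIS on an independent vertex sample of rate $p$, or greedy MM on an independent edge sample of rate $p$, leaves residual degree $O(p^{-1}\log n)$ with high probability (see \cite[Section~3 and Appendix~A]{CEFH}). Take $p=B^{-1/2}$, and publish the sample in the first round $i$ with $\Delta^{-\theta^i}\ge p$. In the next round, write down the residual graph. This takes $O(n\sqrt B\log^2n)\le nB$ bits in expectation.
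\end{proof}

\section{Pointer Chasing with Overlapping Views}\label{sec:game}

We now define a communication game and bound what its players can learn. Each level of the game is described by a gadget.

\begin{definition}
A \emph{gadget} consists of the following.
\begin{itemize}
\item Finite sets $A$ of \emph{agents} and $E$ of \emph{slots}, and a set $\near(a)\subseteq E$ for each agent $a$.
\item Disjoint nonempty subsets of $E$, called \emph{cells}. Agent $a$ is \emph{near} a cell that meets $\near(a)$.
\item A finite random variable $X$, the \emph{data}, and for each agent $a$ a function $X^a$ of $X$.
\item A set $\Rel(X)$ of at most $\nu$ slots, all lying in cells, where $\nu\ge1$.
\end{itemize}
For a cell $\gamma$, let $X^\gamma$ be the tuple of all $X^a$ with $a$ near $\gamma$. The gadget has \emph{overlap} $W$ if every agent is near at most $W$ cells. It is \emph{$K$-hiding} if $\Pr[e\in\Rel(X)\mid X^\gamma]\le1/K$ for every cell $\gamma$, every $e\in\gamma$ and every value of $X^\gamma$.
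\end{definition}

\paragraph{The game.}
Take $k$ gadgets, with parameters indexed by $j\in[k]$, and an integer $J\ge1$. A \emph{path} of length $j\in\{0,\dots,k\}$ is a tuple $p=(\iota,e_1,\dots,e_j)$ with \emph{root} $\iota\in[J]$ and $e_i\in E_i$. Paths of length $k$ are \emph{leaves}. Each path $p$ has independent data $X_p$. For length $j<k$ it is distributed as the data of gadget $j+1$, and for a leaf it is a fair bit.

A path is \emph{relevant} if $e_i\in\Rel(X_{(\iota,e_1,\dots,e_{i-1})})$ for all $i\le j$. At most $N_j=J\nu_1\cdots\nu_j$ paths of length $j$ are relevant.

The \emph{players} are the tuples $(\iota,a_1,\dots,a_k,a_{k+1})\in[J]\times A_1\times\dots\times A_k\times\{0,1\}$. A player is \emph{near} a path of length $j$ if they have the same root and $e_i\in\near(a_i)$ for all $i\le j$. Its input consists of $X_p^{a_{j+1}}$ for each near path $p$ of length $j<k$, and the bits of the near leaves.

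The players share a random string $R$ independent of the data, and write simultaneous messages $M_{v,i}$ in rounds $i=1,\dots,k$. Each round also adds a \emph{free message} to the board, subject to one rule. For every $j\ge1$, the string $R$ marks some paths of length $j$ as \emph{exposed}, each with probability at most $\xi_j$. The free messages of rounds $1,\dots,j$ are functions of $R$ and the data, and do not depend on $X_p$ for unexposed $p$ of length $j$.

Let $\Pi_j$ be the board after round $j$. A leaf is \emph{determined} if only one value of its bit is consistent with $R$, $\Pi_k$ and the data of the non-leaves.

\begin{lemma}\label{lem:game}
Suppose that $\sum_{v,i}\Ent(M_{v,i})\le C$, where $C>0$. Define $\eta_0=0$ and
\[
\tau_j=\sqrt{\frac{W_1\cdots W_j\,C}{K_jN_j}},\qquad \eta_j=|E_j|\,\eta_{j-1}+2\tau_j+\xi_j .
\]
The expected number of determined relevant leaves is at most $2\eta_kN_k$.
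\end{lemma}

\subsection{Proof of Lemma~\ref{lem:game}}

A \emph{$j$-cell} is a set of paths $\{\iota\}\times\gamma_1\times\dots\times\gamma_j$, where $\gamma_i$ is a cell of gadget $i$. The $j$-cells are disjoint and contain all relevant paths of length $j$. A player is near a $j$-cell if it is near one of its paths. Each player is near at most $W_1\cdots W_j$ of them.

Let $g$ be any function on the possible data of a path of length $j$. For a $j$-cell $\gamma$, let $\cD_\gamma$ consist of
\begin{itemize}
\item the string $R$ and the data of all paths, of any length, that are not in $\gamma$;
\item the values $g(X_p)$ for all $p\in\gamma$, and the data of the exposed paths in $\gamma$.
\end{itemize}
For $p\in\gamma$, let $\bias_g(p)$ be the total variation distance between the law of $X_p$ given $(\cD_\gamma,\Pi_j)$ and its law given only $g(X_p)$. We prove by induction on $j$ that, for every $g$,
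\begin{equation}\label{eq:ind}
\Ex\sum_{p\text{ relevant of length }j}\bias_g(p)\le\eta_jN_j .
\end{equation}
This implies the lemma: for $j=k$ and constant $g$, a determined relevant leaf has bias $1/2$.

For $j=0$ the board is empty and nothing is exposed, so all biases vanish by independence. Now let $j\ge1$ and fix $g$. For a $j$-cell $\gamma$, let $U_\gamma$ be the set of its unexposed paths, and let $T=(X_p)_{p\in U_\gamma}$.

\paragraph{The total bias is small.}
Given $\cD_\gamma$, the entries of $T$ are independent, and $X_p$ has its law given $g(X_p)$. Moreover, $\cD_\gamma$ determines the free messages in $\Pi_j$ and the inputs of all players not near $\gamma$. Round by round, $\Pi_j$ can therefore be reconstructed from $\cD_\gamma$ and the messages of the players near $\gamma$. Lemma~\ref{lem:tools}(c), applied conditionally on $\cD_\gamma$, gives
\[
\Ex\sum_{p\in U_\gamma}\bias_g(p)^2\le\Ent(\Pi_j\mid\cD_\gamma)\le\sum_{v\text{ near }\gamma}\sum_i\Ent(M_{v,i}).
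\]
Let $y_p=\bias_g(p)$ if $p$ is unexposed and $\bias_g(p)>\tau_j$, and let $y_p=0$ otherwise. Summing over all $j$-cells yields
\begin{equation}\label{eq:short}
\Ex\sum_p y_p\le W_1\cdots W_j\,C/\tau_j=\tau_jK_jN_j .
\end{equation}

\paragraph{The bias can be computed locally.}
Let $\cL_\gamma$ consist of $R$, the board $\Pi_{j-1}$, the inputs of the players near $\gamma$, and $(X_p)_{p\in\gamma}$. We claim that $\cL_\gamma$ determines $y_p$ for all $p\in\gamma$.

The law of $T$ given $(\cD_\gamma,\Pi_j)$ is the product law above, conditioned on a set $\mathcal S$ of values. A value $T'$ is in $\mathcal S$ exactly when every player near $\gamma$ writes its actual messages in rounds $1,\dots,j$, if $T$ is replaced by $T'$ and the player is shown the actual earlier boards. The other players and the free messages impose no condition, as they do not depend on $T$ once the earlier boards are fixed.

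Now $\cL_\gamma$ determines $U_\gamma$ and the product law. It also determines the actual messages of the near players, including those of round $j$, and their inputs after any replacement of $T$. So it determines $\mathcal S$, which proves the claim.

\paragraph{Biased paths are rarely relevant.}
Fix a slot $e$ in a cell $\gamma_j$ of gadget $j$, and put $g'(X)=X^{\gamma_j}$. Consider a path $p=(p',e)$ with $p'$ in a $(j-1)$-cell $\gamma'$. Let $\gamma=\gamma'\times\gamma_j$, and define $\cD_{\gamma'}$ using $g'$.

For each path in $\gamma'$, a player near $\gamma$ sees at most the value of $g'$ on its data. All other data belongs to $\cD_{\gamma'}$. Hence $(\cD_{\gamma'},\Pi_{j-1})$ determines $\cL_\gamma$, and with it $y_p$. It also determines whether $p'$ is relevant. By the hiding property,
\[
\Pr[e\in\Rel(X_{p'})\mid\cD_{\gamma'},\Pi_{j-1}]\le1/K_j+\bias_{g'}(p').
\]
Since $0\le y_p\le1$, it follows that
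\[
\Ex[\mathbf 1_{p\text{ relevant}}\,y_p]\le\Ex[y_p]/K_j+\Ex[\mathbf 1_{p'\text{ relevant}}\bias_{g'}(p')].
\]
Sum over $p'$ using the induction hypothesis for $g'$, and then over $e$ using \eqref{eq:short}. This gives
\[
\Ex\sum_{p\text{ relevant}}y_p\le\tau_jN_j+|E_j|\,\eta_{j-1}N_{j-1}.
\]
Relevant paths of bias at most $\tau_j$ add at most $\tau_jN_j$ to \eqref{eq:ind}. Exposed ones add at most $\xi_jN_j$ in expectation, because exposure is independent of the data. As $N_{j-1}\le N_j$, this proves \eqref{eq:ind}. \qed

\subsection{Playing the Game on a Graph}

With the parameters of Section~\ref{sec:params}, call $k$ gadgets \emph{admissible} if, for every $j$,
\begin{equation}\label{eq:adm}
|A_j|,|E_j|\le2^{x_j},\qquad K_j\ge2^{\varepsilon x_j/100},\qquad W_j|A_j|/\nu_j\le2^{L/\lambda^2}.
\end{equation}
Put $n_j=2\prod_{i\ge j}|A_i|$ for $1\le j\le k+1$. Then $n_j\le2^{2x_j}$, and in particular $n_1\le\Delta$. Set $J=\lfloor n/n_1\rfloor$ and $N=N_k$.

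A graph $G$ built from the data \emph{realizes} the game if the following hold.
\begin{enumerate}
\item[(R1)] Its vertices are the players and $n-Jn_1$ isolated vertices. Edges only join players with the same root, so the maximum degree is below $\Delta$.
\item[(R2)] The input of each player determines its $t$-view.
\item[(R3)] For each path $p$ of length $j$, there is a fixed set of $n_{j+1}$ vertices such that changing $X_p$ only changes edges inside that set.
\end{enumerate}

\begin{proposition}\label{prop:game}
Let $G$ realize the game for admissible gadgets. Run a $k$-round protocol of radius $t$ on $G$, with expected message length at most $n(B+L+1)$ per round. The expected number of determined relevant leaves is at most $2^{-\lambda}N$.
\end{proposition}
\begin{proof}
By (R2) the protocol is a strategy for the game, since everyone can simulate the isolated vertices. A string $M$ has a prefix-free encoding of length $2|M|+1$. The entropies of the messages thus sum to at most $kn(2B+2L+3)$. By \eqref{eq:params} and $n\le2Jn_1$, we may take $C=Jn_12^{2x_{k+1}}$. Then
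\[
\frac{W_1\cdots W_j\,C}{N_j}=2^{2x_{k+1}}\,n_{j+1}\prod_{i\le j}\frac{W_i|A_i|}{\nu_i}\le2^{4x_{j+1}+kL/\lambda^2}\le2^{5x_{j+1}}.
\]
Our choice of $Q$ gives $K_j\ge2^{15x_{j+1}}$, so $\tau_j\le2^{-5x_{j+1}}$.

Mark a path of length $j$ as exposed if $\Sigma_1\cup\dots\cup\Sigma_j$ has a pair inside its set from (R3). The samples then obey the rule for free messages. Since $Q\ge1/\theta$, we may take
\[
\xi_j=n_{j+1}^2\,k\,2^{-x_j}\le2^{-5x_{j+1}} .
\]
Finally, $\prod_{i>j}|E_i|\le2^{2x_{j+1}}$. Unrolling the recurrence gives $\eta_k\le\sum_{j}3\cdot2^{-3x_{j+1}}\le2^{-\lambda-1}$, and Lemma~\ref{lem:game} applies.
\end{proof}

\section{Hard Graphs}\label{sec:hard}

For each problem, we build a realization in which any correct output determines many relevant leaves. We bound the success probability on the resulting random graph, and averaging then gives a fixed hard graph. The two subsections are independent of each other.

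\subsection{MIS}

Set $s=\lceil\lambda^2\rceil$, $h=4t+2$, $\Lambda=2^\lambda$ and $D_{k+1}=1$. For $j=k,\dots,1$, define
\[
\ell=\Big\lfloor\frac{x_j}{8s\log s}\Big\rfloor,\qquad g=\Lambda\ell D_{j+1},\qquad d_a=2g\ell s^s\Lambda^{a-1}\ \ (1\le a\le h+1),\qquad D_j=3d_{h+1}.
\]
We omit the index $j$ when the level is fixed. Let $n_0=\lceil D_1^{2h}\rceil$. We have $\log(D_j/D_{j+1})\le t\lambda^3$, so $\log n_0=O(kt^2\lambda^3)$. By \eqref{eq:params},
\begin{equation}\label{eq:n0}
\log n_0\le L/\lambda^{12}\qquad\text{and}\qquad \ell\ge L/\lambda^4 .
\end{equation}

\paragraph{Pointers and tests.}
Choose a code $\cC\subseteq([s]^s)^\ell$ in which distinct words agree in fewer than $\ell/3$ of their $\ell$ blocks. Each word rules out at most $2^\ell s^{2s\ell/3}$ words, so a greedy choice gives $|\cC|\ge s^{s\ell/4}$. The \emph{pointer} is a uniform word $c^*\in\cC$.

A \emph{test} is a pair $(i,\kappa)\in[\ell]\times[s]^s$. It is \emph{true} if $\kappa=c^*_i$, and \emph{false} otherwise.

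\paragraph{Types and labels.}
Let $H=H_j$ be a public graph, chosen in Lemma~\ref{lem:support} below. We call its vertices \emph{locations}. Each location gets an independent uniform \emph{type} in $\{0,\dots,h\}$. Locations of type $0$ are \emph{terminals}.

Given the pointer and the types, each edge of $H$ independently gets one label, which is a test, \textsf{full} or \textsf{none}. If the endpoints have types $a$ and $b$, a label other than \textsf{none} has probability $\omega(a,b)/D_j$, with the following weights. Let $\chi(0)=1$, $\chi(1)=-1$, and $\chi(a)=0$ for $a\ge2$. Each test has weight
\[
\omega(a,b)=g\,\big(1\pm\chi(a)\chi(b)\big),
\]
with $+$ for true tests and $-$ for false tests. The label \textsf{full} has weight
\[
\omega(a,b)=\begin{cases}
d_{\max\{a,b\}}&\text{if }|a-b|\ge2,\\
0&\text{if }|a-b|=1\text{ or }a=b=0,\\
d_2+\dots+d_{a+1}-(a-1)d_a&\text{if }a=b\ge1.
\end{cases}
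\]
The last expression is at least $d_{a+1}/2$. The test weights sum to at most $d_1$, so all weights sum to at most $D_j$. Between types $0$ and $a\ge1$ they sum to at most $2d_a$. An edge between two terminals can only get a true test or \textsf{none}.

\begin{lemma}\label{lem:hide}
The labels on a fixed subtree of $H$ of diameter at most $h$ are independent of $c^*$.
\end{lemma}
\begin{proof}
For a label, let $P(a,b)$ be its probability as a matrix indexed by types. Rows $0,\dots,h-1$ of $P$ have equal sums. For \textsf{full}, each sums to $(d_2+\dots+d_h)/D_j$. For tests this holds because $\sum_b\chi(b)=0$, and for \textsf{none} it follows by subtraction. Also, $P(a,b)=P(0,b)$ whenever $b\ge a+2$. Hence, for $0\le i\le h-1$,
\begin{equation}\label{eq:forget}
\text{if a vector $m$ is constant on $\{0,\dots,i+1\}$, then $Pm$ is constant on $\{0,\dots,i\}$.}
\end{equation}

Fix a labeling of the subtree. Allow each edge to use its own pointer. It suffices to show that changing the pointer of one edge $zz'$ leaves the probability of the labeling unchanged. That probability is
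\[
(h+1)^{-2}\sum_{a,b}m_z(a)\,P(a,b)\,m_{z'}(b),
\]
where $m_z(a)$ is the probability of the labels on the side of $z$, given that $z$ has type $a$.

For a rooted tree, this vector is the entrywise product, over the children of the root, of a label matrix applied to the child's vector. By \eqref{eq:forget} and induction, a tree of depth at most $i$ has a vector that is constant on $\{0,\dots,h-i\}$. The side of $z$ has depth at most $h-1$, so $m_z(0)=m_z(1)$. A change of pointer changes $P(a,b)$ by a multiple of $\chi(a)\chi(b)$, and $\sum_a\chi(a)m_z(a)=0$.
\end{proof}

The data $X$ consists of the pointer, the types and the labels. Call an edge \emph{active} if its label is not \textsf{none}. We say that $X$ is \emph{good} if the following hold.
\begin{enumerate}
\item[(G1)] There are at least $n_0/(4h)$ terminals.
\item[(G2)] For $a\ge1$, any set of type-$a$ locations spanning no \textsf{full} edge has size at most $8Ln_0/d_{a+1}$.
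\item[(G3)] For each true test, any set of terminals spanning no edge with that label has size at most $2Ln_0/g$.
\item[(G4)] For $a\ge1$, each type-$a$ location has at most $12d_a$ active edges to terminals.
\end{enumerate}

\begin{lemma}\label{lem:support}
There is a graph $H$ with at most $n_0$ vertices, girth greater than $h$ and maximum degree at most $6D_j$, for which $X$ is good with probability at least $1-1/\Lambda$.
\end{lemma}
\begin{proof}
Sample $H_0$ from $G(n_0,D_j/n_0)$, and then sample data on it. Given the pointer and the types, a label of weight $\omega$ appears on each pair of the corresponding types independently with probability $\omega/n_0$.

Consider one type and a label of weight $\omega>0$ within that type. Let $y=\lceil3Ln_0/\omega\rceil+1\le4Ln_0/\omega$. The probability that some $y$ locations of this type span no edge with this label is at most
\[
n_0^y\exp\big(-\omega y(y-1)/(2n_0)\big)\le e^{-L}.
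\]
Using $\omega\ge d_{a+1}/2$ and $\omega=2g$, we see that (G2) or (G3) fails with probability at most $(h+\ell)e^{-L}$. By Lemma~\ref{lem:tools}(a), (G4) or the degree bound fails with probability at most $2n_02^{-\Lambda}$.

The expected number of cycles of length at most $h$ is at most $2D_j^h\le2\sqrt{n_0}$. By the Markov and Chebyshev inequalities, except with probability $O(h/\sqrt{n_0})$, there are at most $n_0/(4h)$ such cycles and at least $n_0/(2h)$ terminals.

Obtain $H$ by deleting the first vertex of each such cycle. This preserves (G2)--(G4) and the degree bound, and leaves enough terminals for (G1). The total failure probability is below $1/\Lambda$. Fix $H_0$ so that the conditional failure probability is below $1/\Lambda$.
\end{proof}

\paragraph{The gadget.}
Let $F=(\Z_{s^3}^{2s})^\ell$. The agents are $A=V(H)\times F$, and the slots are $E=V(H)\times F\times\cC$. The slots at one location form a cell. For an agent $a=(z,f)$, the set $\near(a)$ consists of the slots at locations within distance $t$ of $z$. The value $X^a$ lists the labels on the $t$-view of $z$ in $H$.

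If $X$ is not good, $\Rel(X)$ is empty. Otherwise it consists of the slots $(z,f,c^*)$ for which $z$ is among the first $\lceil n_0/(4h)\rceil$ terminals and
\[
\varphi_{c^*_i}(f_i)\equiv0\pmod{s^3}\quad\text{for all }i\in[\ell].
\]
Each $\varphi_\kappa$ is onto $\Z_{s^3}$, so there are exactly $\nu=\lceil n_0/(4h)\rceil\,|F|/s^{3\ell}$ such slots.

The agents near the cell at $z$ see only labels on the $2t$-view of $z$. By the girth bound, this view is a tree of diameter at most $4t+2=h$. By Lemma~\ref{lem:hide}, the gadget is $K$-hiding with $K=|\cC|\ge2^{x_j/33}$. Its overlap is at most $W=n_0$. By \eqref{eq:n0},
\[
|A|\le|E|\le n_0s^{7s\ell}\le2^{x_j},\qquad W|A|/\nu\le4hn_0s^{3\ell}\le2^{L/\lambda^2}.
\]
So the gadgets are admissible.

\paragraph{Hard graph distribution.}
Let $V_j=A_j\times\dots\times A_k\times\{0,1\}$. Let $P_j$ be the Cartesian product of $H_j\square\cdots\square H_k$ with a single edge on $\{0,1\}$. The \emph{position} of a vertex of $V_j$ is the vertex of $P_j$ obtained by dropping its $F$-coordinates. The graph $P_{j+1}$ has maximum degree at most $12D_{j+1}$ and at most $2n_0^{k-j}$ vertices.

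At level $j$, give each vertex $w$ of $P_{j+1}$ a \emph{pattern} $u(w)\in\{0,1\}^\ell$, so that any two patterns differ in at least $\ell/3$ places. A greedy choice provides $2^{\ell/13}$ such patterns, which is enough by \eqref{eq:n0}.

Write a vertex of $V_j$ as $(z,f,y)$ with $y\in V_{j+1}$. Call the position $w$ of $y$ its \emph{inner position}. The vertex \emph{passes} the test $(i,\kappa)$ if
\[
\varphi_\kappa\big(f_i-u_i(w)\hat\kappa\big)\equiv0\pmod{s^3},
\]
and \emph{fails} it otherwise. This does not depend on the data.

We define a graph $G_p$ on $V_j$ for each path $p$ of length $j-1$. For a leaf, $G_p$ has two vertices, which are adjacent exactly when $X_p=1$. For any other path, $G_p$ has two kinds of edges.
\begin{description}
\item[Label edges.] Let $zz'$ be an edge of $H_j$, labeled according to $X_p$. If the label is \textsf{full}, join each vertex at $z$ to each vertex at $z'$ with the same inner position. If the label is a test, join such a pair only if both vertices fail the test.
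\item[Slot edges.] For each slot $e=(z,f,c)$, insert a copy of $G_{(p,e)}$. A vertex $y$ with position $w$ is mapped to $\big(z,\,(f_i+u_i(w)\hat c_i)_{i\in[\ell]},\,y\big)$.
\end{description}
Let $G$ be the disjoint union of the graphs of the $J$ roots, padded with isolated vertices. Each path $p$ has a copy of $G_p$ in $G$, on a vertex set that does not depend on the data. We say that $p$ \emph{contributes} the label edges of this copy, or its single edge if $p$ is a leaf with bit $1$. Conditions (R1) and (R3) hold.

By induction, each edge of $G_p$ joins vertices with adjacent positions. So if $v'$ is within $t$ hops of $v$, each location of $v'$ is within distance $t$ of the corresponding location of $v$. Every path whose copy contains $v'$ is then near $v$. The edges it contributes at $v'$ are determined by labels or a bit that $v$ sees. This gives (R2).

Given an independent set $I$, call a leaf \emph{disturbed} if an edge contributed by another path joins one of its two vertices to a vertex of $I$.

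\begin{lemma}\label{lem:disturb}
For every possible outcome of the data and every independent set $I$ of $G$, at most $N/12$ relevant leaves are disturbed.
\end{lemma}
\begin{proof}
Fix a relevant path $p$ of length $j-1<k$ with good data, and work inside the copy of $G_p$. For a terminal $z$ and an inner position $w$, call $(z,w)$ \emph{spoiled} if
\begin{enumerate}
\item[(i)] an active edge joins $z$ to a non-terminal that holds a vertex of $I$ with inner position $w$, or
\item[(ii)] $z$ holds a vertex of $I$ that fails a true test and has an inner position adjacent to $w$.
\end{enumerate}

\emph{Few pairs are spoiled.} Fix $w$. The type-$a$ locations holding a vertex of $I$ with inner position $w$ span no \textsf{full} edge. By (G2) and (G4), at most $96hLn_0/\Lambda$ terminals satisfy (i).

Next fix a true test and a neighbor $w'$ of $w$. Consider the terminals holding a vertex of $I$ that has inner position $w'$ and fails this test. They span no edge labeled by the test. By (G3), at most $\ell\cdot12D_{j+1}\cdot2Ln_0/g=24Ln_0/\Lambda$ terminals satisfy (ii). So each $w$ is in at most $100hLn_0/\Lambda$ spoiled pairs.

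\emph{Each disturbed relevant leaf meets a spoiled pair.} Suppose that a vertex $v$ of the leaf is joined to $v'\in I$ by an edge contributed by another path $p'$. Let $p$ be the longest common prefix of $p'$ and the leaf. Let $e=(z,f,c^*)$ be the next slot of the leaf, and let $w$ be the inner position of $v$ in $G_p$. Since $e\in\Rel(X_p)$, the data $X_p$ is good, $z$ is a terminal, and $v$ passes all true tests.

If $p'=p$, then $vv'$ is a label edge. Active edges between terminals carry true tests, which $v$ passes. So $v'$ is at a non-terminal, and (i) holds.

Otherwise $vv'$ lies in the copy inserted at a slot $e'=(z,f',c)\ne e$. The inner position $w'$ of $v'$ is then adjacent to $w$. By \eqref{eq:parabola}, a vertex of this copy with inner position $\tilde w$ passes the true test $(i,c_i^*)$ exactly when
\[
\varphi_{c^*_i}(f'_i)+u_i(\tilde w)\,\|c_i-c^*_i\|_2^2\equiv0\pmod{s^3}.
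\]
Suppose that $v'$ also passes all true tests. Since $\|c_i-c_i^*\|_2^2<s^3$, we get $c_i=c_i^*$ whenever $u_i(w)\ne u_i(w')$. This covers at least $\ell/3$ blocks, so $c=c^*$. Both copies contain $v$, so $f'=f$. This contradicts $e'\ne e$. Hence $v'$ fails a true test, and (ii) holds.

\emph{Counting.} Fix $p$ and a position $(z,w)$. At level $i$, at most $4h\nu_i/n_0$ relevant slots share a location. So at most $(4h/n_0)^{k-j+1}\nu_j\cdots\nu_k$ relevant leaves extend $p$ and have a vertex at position $(z,w)$. Summing over $j$, $p$ and the spoiled pairs bounds the number of disturbed relevant leaves by
\[
\sum_{j=1}^kN_{j-1}\cdot2n_0^{k-j}\cdot\frac{100hLn_0}{\Lambda}\cdot\Big(\frac{4h}{n_0}\Big)^{k-j+1}\nu_j\cdots\nu_k\le\frac{200khL(4h)^k}{\Lambda}\,N .
\]
The numerator is $2^{O(\log^2L)}$, while $\Lambda=2^\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Add a round $k=r+1$ to the given protocol. Using its $t$-view, each vertex computes the outputs of its neighbors. It writes $1$ if it is selected and no neighbor is, and $0$ otherwise. The set $I$ written on the board is always independent, and it equals the original output whenever that is an MIS. A leaf with both vertices in $I$ must have bit $0$, so it is determined.

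The number of relevant leaves is at most $N$ and has expectation at least $(1-1/\Lambda)^kN$. Leaf bits are independent of relevance. So with probability $1-o(1)$, at least $N/3$ relevant leaves have bit $0$. By Lemma~\ref{lem:disturb}, at least $N/4$ of these are undisturbed. Their vertices have no neighbor in $I$. If $I$ is maximal, it contains all these vertices, and at least $N/4$ relevant leaves are determined. By Proposition~\ref{prop:game} and Markov's inequality, this has probability at most $4\cdot2^{-\lambda}$.
\end{proof}

\subsection{Maximal Matching}

Choose a prime $q\in[\lambda,2\lambda]$. At level $j$, set
\[
\rho=(t+1)q^2,\qquad S=128\lceil\lambda^3\rceil\rho,\qquad m=\lfloor x_j/(3\log L)\rfloor .
\]
By \eqref{eq:params}, we have $q^2S^2=O(L/\lambda^4)$, so $S\le L$. Also $m\ge L/(4\lambda\log L)$.

Let $\cC\subseteq\mathbb F_q^m$ be a linear code of dimension at least $m/2$ and minimum distance at least $m/4$. It exists by the Gilbert--Varshamov argument, since at most $2^mq^{m/4}$ words have weight below $m/4$. We regard its symbols as integers in $\{0,\dots,q-1\}$.

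\paragraph{The gadget.}
The agents are the points of $A=\{0,\dots,S-1\}^{2m}$, with the $\ell_\infty$-distance taken modulo $S$. The slots are $E=A\times\cC$. The slot $(z,c)$ has \emph{left end} $z$ and \emph{right end} $(z+\hat c)\bmod S$. Since $S>q^2$, the two ends determine the slot.

The data is a uniform pointer $c^*\in\cC$. The slot $(z,c)$ is \emph{open} if the integer vector $z+\hat c-\hat c^*$ lies in $A$, without reduction modulo $S$. The set $\near(a)$ consists of the slots whose left end is within distance $\rho$ of $a$. The value $X^a$ records which of them are open.

Cut $\{0,\dots,S-1\}$ into $128$ equal \emph{arcs}, which cuts $A$ into \emph{boxes}. Put $y=60m/\lambda^3$. A point is \emph{central} if
\begin{enumerate}
\item[(C1)] at most $m/4$ of its coordinates lie in the first or last arc, and
\item[(C2)] at most $y$ of its coordinates are within cyclic distance $2\rho$ of a multiple of $S/128$.
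\end{enumerate}
Each box that contains a central point gives a cell, consisting of the slots whose left end is a central point of that box. Let $\Rel(c^*)=\{(z,c^*):z\text{ is central}\}$ and $\nu=|A|$. These slots are open, and no two of them share a left end or a right end.

\begin{lemma}
These gadgets are admissible.
\end{lemma}
\begin{proof}
First, $|A|\le|E|\le L^{3m}\le2^{x_j}$.

An agent $a$ near some cell is within distance $\rho$ of a central point. By (C2), at most $y$ coordinates of $a$ are within distance $\rho$ of a multiple of $S/128$. The ball of radius $\rho$ around $a$ meets at most two arcs in these coordinates and one arc in the others. So the overlap is at most $2^y\le2^{L/\lambda^2}$.

Now fix a cell $\gamma$. The value $X^\gamma$ only concerns slots $(z,c)$ with $z$ within distance $2\rho$ of its box. In a coordinate $i$ where the box uses neither the first nor the last arc, we have $q^2\le z_i<S-q^2$. The condition for being open holds there for every pointer. By (C1), $X^\gamma$ is thus a function of at most $m/4$ fixed symbols of $c^*$. Given those symbols, $c^*$ is uniform on at least $q^{m/4}$ codewords. The gadget is therefore $K$-hiding with $K=q^{m/4}\ge2^{\varepsilon x_j/100}$.
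\end{proof}

\begin{lemma}\label{lem:cover}
For every $c^*$, there is a set $Y\subseteq A$ of size at most $2^{-\lambda}|A|$ that contains all non-central points and has the following property. Every open slot outside $\Rel(c^*)$ has its left end in $Y$ or its right end in $(Y+\hat c^*)\bmod S$.
\end{lemma}
\begin{proof}
Let $\bar\varphi$ be the mean of $\varphi_{c^*}$ on $A$. Let $Y$ consist of the non-central points and the points $z$ with $|\varphi_{c^*}(z)-\bar\varphi|\ge m/8$.

For a uniform point, the counts in (C1) and (C2) have means at most $m/32$ and $10m/\lambda^3$. The value of $\varphi_{c^*}$ is a sum of $2m$ independent terms, each of range at most $2qS$. By Lemma~\ref{lem:tools}(a,b),
\[
|Y|/|A|\le2^{-m/4}+2^{-y}+2\exp\big(-m/(256q^2S^2)\big)\le2^{-\lambda},
\]
because all three exponents have absolute value at least $\lambda^2$.

Let $(z,c)$ be open and outside $\Rel(c^*)$. If $c=c^*$, then $z$ is not central. Otherwise $z'=z+\hat c-\hat c^*$ lies in $A$, and \eqref{eq:parabola} gives $\varphi_{c^*}(z')-\varphi_{c^*}(z)=\|c-c^*\|_2^2\ge m/4$. So $z\in Y$ or $z'\in Y$. The right end of the slot is $(z'+\hat c^*)\bmod S$.
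\end{proof}

\paragraph{Hard graph distribution.}
A leaf $p=(\iota,e_1,\dots,e_k)$ has two vertices. Its left vertex consists of $\iota$, the left ends of its slots, and the last coordinate $0$. Its right vertex consists of $\iota$, the right ends, and the last coordinate $1$. Distinct leaves have distinct pairs of vertices. Join the two vertices if $X_p=1$ and every $e_j$ is open for the pointer of the prefix $(\iota,e_1,\dots,e_{j-1})$. After padding with isolated vertices, this defines a bipartite graph $G$.

Conditions (R1) and (R3) are immediate. Along an edge, each of the $k$ agent coordinates moves by distance at most $q^2$. So every edge in the $t$-view of a player belongs to a leaf near that player. The player knows which near leaves give edges, so (R2) holds.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Here $N=J\prod_j|A_j|$. By Lemma~\ref{lem:cover}, at least $(1-2^{-\lambda})^kN$ leaves are relevant. Their vertex pairs are disjoint, their slots are open, and their bits are independent of relevance. So with probability $1-o(1)$, the graph has a matching of size at least $N/4$.

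Consider an edge whose leaf is not relevant. Let $p$, of length $j-1$, be its longest relevant prefix. The next slot is open and outside $\Rel(X_p)$. For fixed $p$, Lemma~\ref{lem:cover} covers all such edges by $2\cdot2^{-\lambda}\prod_{i\ge j}|A_i|$ vertices. Summing over $p$ and $j$, any matching has at most $2k2^{-\lambda}N$ edges from leaves that are not relevant.

Add a round $k=r+1$ in which each vertex writes the name of its partner, provided that the partner is a neighbor. Neighbors have the same root, so $L+1$ bits suffice. Every edge named on the board belongs to a determined leaf. By Proposition~\ref{prop:game} and Markov's inequality, with probability $1-o(1)$ at most $2^{-\lambda/2}N$ of these leaves are relevant.

Hence, with probability $1-o(1)$, the output is either not a matching or has size at most $(2k2^{-\lambda}+2^{-\lambda/2})N$. This is less than $2^{-L^{c_0}}N/4$, since $\lambda=L^{\varepsilon/8}$ and $c_0<\varepsilon/8$. A maximal matching has at least half the maximum size, so the statement for MM follows.
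\end{proof}

\appendix
\section{Concentration and Information Inequalities}

\begin{lemma}\label{lem:tools}
Let $X_1,\dots,X_m$ be independent finite random variables. In (a) and (b) they are real-valued, with sum $X$.
\begin{enumerate}
\item[(a)] If each $X_i$ lies in $[0,1]$ and $y\ge6\Ex X$, then $\Pr[X\ge y]\le2^{-y}$.
\item[(b)] If each $X_i$ lies in an interval of length $b$, then $\Pr[|X-\Ex X|\ge y]\le2\exp(-2y^2/(mb^2))$.
\item[(c)] Let $\Pi$ be a discrete random variable, and let $b_i$ be the total variation distance between the law of $X_i$ given $\Pi$ and the law of $X_i$. Then $\Ex\sum_ib_i^2\le\Ent(\Pi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (b) are the Chernoff and Hoeffding bounds \cite{DP}. For (c), Pinsker's inequality bounds $\Ex b_i^2$ by the mutual information $I(X_i;\Pi)$. By independence, $\sum_iI(X_i;\Pi)\le I(X_1,\dots,X_m;\Pi)\le\Ent(\Pi)$.
\end{proof}

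\end{document}
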